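# Optimal Byzantine Tolerance of Equivariant Aggregation Rules for Learning a Common Loss on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Centerpoint aggregation keeps a robot's estimate in the convex hull of its normal neighbors' estimates when less than a fraction $1/(d+1)$ of its neighbors are Byzantine, where $d$ is the dimension. This makes cooperative gradient descent converge on any network. We ask whether learning needs so small a fraction, and determine the optimal one for $d\ge2$. Normal agents use exact gradients of a common smooth, strongly convex loss. The aggregation rule is deterministic and memoryless, treats its inputs symmetrically, and commutes with translations and nonzero scalings. Convergence must be uniform over all finite, possibly time-varying networks, for every admissible stepsize sequence. For quadratic losses the optimal fraction is $1/d$, attained by a centerpoint in $d-1$ coordinates and a median in the last. For general losses it is $1/2$ in the plane and $1/(d+1)$ in every higher dimension. The impossibility results assume neither continuity nor any validity condition of the rule. They use switching networks whose size grows with the horizon.**

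***Index Terms*—Byzantine attacks, centerpoint, coordinate-wise median, multirobot systems, resilient aggregation, resilient distributed learning.**

## I. Introduction

Mobile robots seldom control whom they can talk to, so learning guarantees that do not depend on the communication graph are valuable. Li, Abbas, Shabbir, and Koutsoukos [1] proposed a way to obtain them in the presence of Byzantine agents. After each gradient step, a normal agent moves to a point in the convex hull of its normal neighbors' estimates. We call this the *hull condition*. In $\mathbb R^d$, a centerpoint meets it when fewer than $n/(d+1)$ of the $n$ neighbors are Byzantine.

No rule can meet the hull condition with more Byzantine inputs [2], [3]. This does not show that learning fails, because the gradient steps might repair the damage done by leaving the hull. Indeed, [1] claims only sufficiency, and supports the need for the condition by experiments with particular rules.

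In this article, we determine how many Byzantine neighbors can be tolerated by a guarantee that holds uniformly over networks. We assume exact gradients of a common loss, and consider all deterministic, memoryless, symmetric rules that commute with translations and nonzero scalings. The tolerable fractions are those strictly below the following values.

| Common strongly convex loss | Hull condition | Optimal | Attained by |
|---|---|---|---|
| Quadratic, $d\ge 2$ | $1/(d+1)$ | $1/d$ | split rule (Section IV) |
| Smooth, $d=2$ | $1/3$ | $1/2$ | coordinate-wise median |
| Smooth, $d\ge3$ | $1/(d+1)$ | $1/(d+1)$ | centerpoint [1] |

The contributions, all in this setting, are the following.

1) We give a rule that may leave the hull, tolerates every fraction below $1/d$, and learns every quadratic loss. Its error bound is that of a single agent multiplied by $\sqrt d$. In the plane, the coordinate-wise median (CM) learns every smooth, strongly convex loss with a normal majority in each neighborhood.

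2) We prove that no rule does better for quadratic losses. The same argument shows that, for $d\ge3$, CM and the coordinate-wise trimmed mean fail on some quadratic loss with one Byzantine agent per neighborhood.

3) For $d\ge3$ and general losses, we prove that the tolerance of the centerpoint is optimal.

Section II reviews earlier work, and Section III gives the model and the main theorem. Section IV proves convergence, and Section V proves the impossibility results. Section VI works through an example on a fixed graph, and Section VII concludes.

## II. Related Work

*Validity Conditions:* The bound $n>(d+1)f$ for finding a point in the hull of the normal inputs is due to Mendes and Herlihy [2] and Vaidya and Garg [3]. Its connection with centerpoints is developed in [4]. Xiang and Vaidya [5] show that several relaxed hulls obey the same bound, and Cambus *et al.* [6] study validity based on enclosing balls. These works prescribe a region for the output. We prescribe only that learning converges.

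*Convergence Without Connectivity:* The closest works are [1] and that of Kuwaranancharoen and Sundaram [7], which also allows different local losses. The analysis in [7] lets aggregation multiply the squared distance to a center by a factor $\gamma$, provided the gradient step compensates. Rules meeting the hull condition have $\gamma=1$. Coordinate-wise trimming has $\gamma=d$, which restricts that analysis to condition numbers below $d/(d-1)$. To our knowledge, $1/(d+1)$ was the best tolerance known in our setting for arbitrary condition numbers.

*Convergence With Connectivity:* Su and Shahrampour [8] analyze coordinate-wise trimming under a graph condition and a diagonal dominance condition. BRIDGE [9] assumes a redundant graph, and the gossip methods of [10], [11] have tolerances governed by the graph's spectrum. Our impossibility results do not apply to such restricted families of networks.

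*Techniques:* Comparison with a nonnegative matrix and the use of nested boxes come from asynchronous iterations [12], [13]. Hulls defined by a prescribed set of normals, and the link between their Helly numbers and minimal dependencies, belong to Boltyanski's theory of $H$-convexity [14]. Lemma 1 is the simplex argument of [2], [3] in that language.

## III. Problem Formulation

We assume $d\ge2$ and use the following notation:

- $\|\cdot\|$, $\langle\cdot,\cdot\rangle$: Euclidean norm and inner product;
- $B$, $B_V$: closed unit balls of $\mathbb R^d$ and of a subspace $V$;
- $\mathrm{Conv}(X)$: convex hull of $X$;
- $h_X(\nu)=\max_{x\in X}\langle\nu,x\rangle$: support function of a compact set $X$.

### A. Distributed Learning

A *network* is a finite set of agents together with an undirected graph for each iteration $i\ge1$. No connectivity is assumed. The neighborhood $\mathcal N_{k,i}$ of agent $k$ includes $k$. A normal agent performs

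$$\hat\theta_{k,i}=\theta_{k,i-1}-\alpha_i\nabla F(\theta_{k,i-1}),\tag{1}$$

$$\theta_{k,i}=\mathrm{Aggr}\big(\{\hat\theta_{l,i}:l\in\mathcal N_{k,i}\}\big).\tag{2}$$

*Assumption 1:* (Loss and stepsizes) The loss $F:\mathbb R^d\to\mathbb R$ is $c$-strongly convex and has an $L$-Lipschitz gradient, for some $0<c\le L$. Its minimizer is $\theta^*$. The stepsizes satisfy $0<\alpha_i<1/L$ and $\sum_i\alpha_i=\infty$.

*Assumption 2:* (Equivariance) The rule $\mathrm{Aggr}$ is a function of finite nonempty multisets $S$ in $\mathbb R^d$, does not depend on $F$, and satisfies

$$\mathrm{Aggr}(a+rS)=a+r\,\mathrm{Aggr}(S)\qquad\text{for all }a\in\mathbb R^d,\ r\in\mathbb R\setminus\{0\}.$$

The average, CM, the trimmed mean, and the geometric median satisfy Assumption 2 if ties are resolved by taking midpoints. Taking $r=-1$ shows that one point is aggregated to itself and two points to their midpoint. Like the centerpoint, the rule does not single out the agent's own estimate. Otherwise, the agent could just ignore its neighbors.

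### B. Byzantine Attacks and Uniform Resilience

A Byzantine agent may supply arbitrary values in (2), and different values to different neighbors. Fix a *budget*, that is, integers $0\le f(n)<n$ for $n\ge1$. A network is *admissible* if, at every iteration, each normal agent with $n$ neighbors has at most $f(n)$ Byzantine neighbors.

Let $E_i(R)$ be the supremum of $\|\theta_{k,i}-\theta^*\|$ over all admissible networks, attacks, normal agents $k$, and normal initial states within distance $R>0$ of $\theta^*$.

*Definition 1:* (Uniform resilience) A rule is *uniformly resilient* for $F$ if $E_i(R)\to0$ for every $R$ and every stepsize sequence satisfying Assumption 1.

*Theorem 1:* Under Assumptions 1 and 2, the following hold.

1) Some rule is uniformly resilient for all quadratic losses if and only if $f(n)<n/d$ for all $n$.
2) For $d=2$, some rule is uniformly resilient for all losses if and only if $f(n)<n/2$ for all $n$.
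3) For $d\ge3$, some rule is uniformly resilient for all losses if and only if $f(n)<n/(d+1)$ for all $n$.

*Remark 1:* The model of [1] allows different losses with a shared minimizer, and noisy gradients. We exclude these for the following reasons.

With different losses, the hull condition is necessary by a short argument in the spirit of [15]. Suppose an output $y$ lies outside the hull of the normal inputs $z_k$. Choose $\nu$ with $\langle\nu,y-z_k\rangle>0$ for all $k$, and positive definite matrices $H_k$ with $H_k\nu=y-z_k$. Give agent $k$ the quadratic loss with Hessian $H_k$ and minimizer $y-\nu/\alpha$, where $\alpha$ is a small constant stepsize. On a complete graph, the attack keeps every normal agent at $y$ forever.

With persistent noise, even the hull condition does not give exact convergence (compare [16]). Let two normal agents minimize $\theta^2/2$ on the line, with independent uniform $\pm1$ gradient noise. On the complete graph, one Byzantine agent can make the median equal the larger normal estimate, and the expected state then tends to $1/2$. The passage to expectations in [1, Th. 1] treats the convex weights as independent of the noise. We use only the noise-free statement, which is proved below.

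## IV. Resilient Learning Outside the Convex Hull

For a multiset $S$ of $n$ points in $\mathbb R^m$, the *safe region* $\mathrm{Safe}_f(S)$ is the intersection of the convex hulls of its submultisets of size $n-f$. It is nonempty for $n>(m+1)f$ by Helly's theorem. If at most $f$ points are Byzantine, it lies in the hull of the normal points. Its centroid, taken within its affine hull, satisfies Assumption 2.

Step (1) multiplies the distance to $\theta^*$ by at most $1-\alpha_ic$, and balls are convex. Hence, if $f(n)<n/(d+1)$ for all $n$, aggregation in the safe region gives

$$E_i(R)\le R\prod_{j\le i}(1-\alpha_jc).\tag{3}$$

### A. The Split Rule

*Definition 2:* (Split rule) Suppose $f(n)<n/d$. Given $n$ points, project them onto the first $d-1$ coordinates. Output a point of $\mathrm{Safe}_{f(n)}$ of the projections, followed by the median of the last coordinates.

Any choice of the point works in the next theorem, and choosing the centroid gives Assumption 2. For $d=3$, the rule needs only a median and a planar centerpoint, which can be found in linear time [17]. The theorem also allows gradient errors.

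*Theorem 2:* Let $F$ be quadratic, let Assumption 1 hold, and let $f(n)<n/d$ for all $n$. Suppose the normal agents' gradients at iteration $i$ have errors of norm at most $\epsilon_i$. Under the split rule,

$$E_i(R)\le\sqrt d\,\rho_i,\qquad\text{where }\rho_0=R,\quad\rho_i=(1-\alpha_ic)\rho_{i-1}+\alpha_i\epsilon_i .$$

In particular, with exact gradients the rule is uniformly resilient for $F$.

*Proof:* Let $H$ be the Hessian and $w_d$ the last coordinate vector. Let $w_1,\dots,w_{d-1}$ be an orthonormal basis of $w_d^\perp$ that diagonalizes the leading $(d-1)\times(d-1)$ block of $H$. Choose signs so that $\langle w_j,Hw_d\rangle\le0$ for $j<d$. The matrix $\tilde H$ of $H$ in this basis has nonpositive off-diagonal entries, and its diagonal entries are at most $L$. Thus $I-\alpha_i\tilde H$ is entrywise nonnegative.

Define $r_i\in\mathbb R^d$ by $r_i(j)=\max_k|\langle w_j,\theta_{k,i}-\theta^*\rangle|$, where $k$ ranges over normal agents. The $w_j$-coordinate of an aggregate lies between the least and the greatest $w_j$-coordinate of the normal inputs. This follows from the safe region for $j<d$, and from the normal majority for $j=d$. Therefore, entrywise,

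$$0\le r_i\le(I-\alpha_i\tilde H)r_{i-1}+\alpha_i\epsilon_i\mathbf 1 .$$

Taking norms gives

$$\|r_i\|\le(1-\alpha_ic)\|r_{i-1}\|+\sqrt d\,\alpha_i\epsilon_i.\tag{4}$$

Finally, $\|r_0\|\le\sqrt dR$ and $\|\theta_{k,i}-\theta^*\|\le\|r_i\|$. □

The agents need not know the basis $w_j$, because the safe region protects all directions in $w_d^\perp$ at once.

### B. General Losses in the Plane

*Theorem 3:* Let $d=2$, let Assumption 1 hold, and let $f(n)<n/2$ for all $n$. Then CM is uniformly resilient, with

$$E_i(R)^2\le\frac{2L}{c}R^2\prod_{j\le i}\Big(1-\frac{\alpha_jc^2}{L}\Big).$$

*Proof:* Normalize $\theta^*=0$ and $F(0)=0$. Define the convex functions $F_1(u)=\min_vF(u,v)$ and $F_2(v)=\min_uF(u,v)$, and let $W(u,v)=\max\{F_1(u),F_2(v)\}$. Then

$$\tfrac c4\|\theta\|^2\le W(\theta)\le\tfrac L2\|\theta\|^2 .\tag{5}$$

Each coordinate of the CM lies in the range of the normal inputs. By convexity of $F_1$ and $F_2$, aggregation does not increase the largest normal value of $W$.

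Now take a gradient step of size $\alpha$ from $(u,v)$ to $(\hat u,\hat v)$. Let $u^*$ minimize $F(\cdot,v)$. Then $\partial_uF(u,v)=\beta(u-u^*)$ for some $\beta\in[c,L]$, so $\hat u=(1-\alpha\beta)u+\alpha\beta u^*$.

At $p=(u^*,v)$, the first component of $\nabla F$ vanishes. A gradient step of size $1/L$ from $p$ therefore keeps the first coordinate. Since $\|\nabla F(p)\|^2\ge2cF(p)$ and $F(p)=F_2(v)$,

$$F_1(u^*)\le F(p)-\frac{\|\nabla F(p)\|^2}{2L}\le\Big(1-\frac cL\Big)F_2(v).$$

Convexity now gives $F_1(\hat u)\le(1-\alpha\beta c/L)W(u,v)\le(1-\alpha c^2/L)W(u,v)$. The same bound holds for $F_2(\hat v)$. Iterating and using (5) completes the proof. □

The failures of CM in the planar experiments of [1] involve noisy, agent-dependent gradients, so they do not conflict with Theorem 3.

## V. Limits of Resilient Aggregation

Fix a budget and a rule satisfying Assumption 2, and place $\theta^*$ at the origin. We first show that a large budget leaves few directions in which the rule is protected. We then construct losses that exploit the remaining directions.

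### A. Safe Directions

For $S\subset\mathbb R^d$, let $\mathrm{Out}(S)$ be the set of all outputs that the rule can produce when the normal inputs lie in $S$ and the budget is respected. All neighborhood sizes and repeated inputs are allowed. The operator $\mathrm{Out}$ is monotone and commutes with the maps $x\mapsto a+rx$, $r\ne0$. Also, $\mathrm{Out}(S)$ contains $S$ and all midpoints of pairs in $S$.

*Definition 3:* (Safe direction) A unit vector $\nu$ is *safe* if $\langle\nu,y\rangle\le h_Z(\nu)$ for all finite $Z$ and all $y\in\mathrm{Out}(Z)$. The set of safe directions is $\mathcal D$.

The set $\mathcal D$ is closed, and $\mathcal D=-\mathcal D$. The hull condition says that $\mathcal D$ is the whole sphere. A *circuit* is a minimal linearly dependent set of vectors.

*Lemma 1:* If $\mathcal D$ contains a circuit of size $s$, then $n>sf(n)$ for all $n$.

*Proof:* Multiply the members of the circuit by nonzero scalars to obtain vectors with $w_1+\dots+w_s=0$. Each $w_l$ is a positive multiple of a safe direction. Any $s-1$ of them are independent, so there are points $v_j$ with $\langle w_l,v_j\rangle=-1$ for all $l\ne j$.

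Suppose $n\le sf(n)$. Divide $n$ inputs into $s$ groups of size at most $f(n)$, place group $j$ at $v_j$, and let $y$ be the output. Group $l$ could be the Byzantine one, so $\langle w_l,y\rangle\le-1$. Summing over $l$ gives $0\le-s$, a contradiction. □

Call a subset of a Euclidean space *thin* if it lies in a finite union of linear subspaces of codimension two.

*Lemma 2:*

1) If $f(n)\ge n/d$ for some $n$, then $\mathcal D$ is thin.
2) If $d\ge3$ and $f(n)\ge n/(d+1)$ for some $n$, then $\mathcal D$ is thin or lies in the union of a linear hyperplane and a complementary line.

*Proof:* Choose a basis of $\operatorname{span}\mathcal D$ from $\mathcal D$. If $\nu\in\mathcal D$ has exactly $m$ nonzero coefficients in this basis, then $\mathcal D$ contains a circuit of size $m+1$. For $m=1$, take $\{\nu,-\nu\}$. In case 1), Lemma 1 gives $m\le d-2$, which proves the claim.

In case 2), there is no circuit of size $d+1$, so $\mathcal D$ lies in finitely many hyperplanes. If $\mathcal D$ is not thin, then for one of these hyperplanes $V$, the set $\mathcal D\cap V$ is not covered by finitely many proper subspaces of $V$.

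Suppose $\nu,\nu'\in\mathcal D\setminus V$ are independent. Some combination $w$ of them, with both coefficients nonzero, lies in $V$. Choose $\mu_1,\dots,\mu_{d-1}\in\mathcal D\cap V$ successively, each outside every span of at most $d-2$ vectors taken from $w$ and the earlier choices. Then the $\mu_j$ form a basis of $V$ in which $w$ has no zero coefficient. The $d+1$ vectors $\nu,\nu',\mu_1,\dots,\mu_{d-1}$ span $\mathbb R^d$, and their unique dependency involves all of them. They form a circuit of size $d+1$, a contradiction. Hence $\mathcal D\setminus V$ lies in a line. □

### B. Reachable States

Write $T_i(x)=x-\alpha_i\nabla F(x)$. Since $\alpha_iL<1$, this is a homeomorphism fixing the origin. Starting from $\mathcal R_0=RB$, define

$$\mathcal R_i=\mathrm{Out}\big(T_i(\mathcal R_{i-1})\big).\tag{6}$$

Every point of $\mathcal R_i$ is a normal agent's state at iteration $i$ in some admissible network. To see this inductively, run a disjoint network for each required normal input. At iteration $i$, join the agents holding these inputs and the required Byzantine agents in a clique, and isolate all other agents. Hence $E_i(R)\ge\sup_{x\in\mathcal R_i}\|x\|$.

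For small stepsizes, many aggregations take place before the gradient steps have much effect. To describe this, let $\Phi_t$ be the flow of $\dot x=-\nabla F(x)$, and for compact $X$ let

$$\mathrm{Hull}_{\mathcal D}(X)=\{p:\langle\nu,p\rangle\le h_X(\nu)\text{ for all }\nu\in\mathcal D\}.$$

This is a convex set containing $X$. It is the whole space if $\mathcal D=\emptyset$.

*Definition 4:* (Moves) For nonempty compact sets, $X\to Y$ is a *hull move* if $Y\subset\mathrm{Hull}_{\mathcal D}(X)$. It is a *flow move* of duration $t>0$ if $Y=\Phi_t(X)$. We write $X\Rightarrow Y$ if a finite chain of moves leads from $X$ to $Y$.

The next two lemmas are proved in the Appendix. The second says that an attack can carry out any chain of moves.

*Lemma 3:* Let $\Omega$ be a nonempty open convex subset of a Euclidean space $V$, and let $\mathcal D_0$ be a set of unit vectors in $V$. Suppose that for every unit $\nu\in V\setminus\mathcal D_0$ there are a nonempty compact $Z\subset V$ and $y\in V$ such that $\langle\nu,y\rangle>h_Z(\nu)$ and

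$$a+rZ\subset\Omega\quad\text{implies}\quad a+ry\in\Omega\qquad(a\in V,\ r>0).$$

Then, for every nonempty compact $X\subset\Omega$, the set $\mathrm{Hull}_{\mathcal D_0}(X)$, taken in $V$, lies in $\Omega$.

*Lemma 4:* Let $X\Rightarrow Y$ with total flow duration $t$, and let $U$ be a neighborhood of $X$. There are a neighborhood $U'$ of $Y$ and $\bar\alpha>0$ with the following property. For any sequence of sets obeying (6), if $U\subset\mathcal R_i$ and $\alpha_l\le\bar\alpha$ for all $l>i$, then $U'\subset\mathcal R_j$ for some $j>i$ with $\alpha_{i+1}+\dots+\alpha_j\ge t$.

### C. Quadratic Losses

A very large eigenvalue of the Hessian presses the states onto a hyperplane. The attack can then act as though the rule lived in that hyperplane, with a new set of safe directions. The key fact is that a generic hyperplane preserves thinness. Repeating the reduction leads to the plane, where a thin set of directions is empty.

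*Lemma 5:* For every closed thin set $\mathcal D$ of unit vectors in $\mathbb R^d$, there is a positive definite $H$ such that $B\Rightarrow4B$ for the moves defined by $\mathcal D$ and $\Phi_t=\exp(-tH)$.

*Proof:* The claim is immediate if $\mathcal D=\emptyset$, which covers $d=2$. Let $d\ge3$ and $\mathcal D\ne\emptyset$, and use induction on $d$.

*Step 1: A generic hyperplane.* Cover $\mathcal D$ by finitely many subspaces $\Lambda_j$ of dimension $d-2$. Choose a unit vector $u$ outside every $\Lambda_j^\perp$ and outside every sum $\Lambda_j+\Lambda_l$ that is a proper subspace, including those with $j=l$. Let $P$ be the orthogonal projection onto $V=u^\perp$. Since $\pm u\notin\mathcal D$,

$$\kappa=\min_{\mu\in\mathcal D}\|P\mu\|>0.$$

Let $\mathcal D'$ consist of the unit vectors in the subspaces

$$V\cap\Lambda_j\qquad\text{and}\qquad V\cap(\Lambda_j+\mathbb Ru)\cap(\Lambda_l+\mathbb Ru)\ \text{ for }\Lambda_j+\Lambda_l=\mathbb R^d .$$

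Those of the first kind have dimension $d-3$, since $\Lambda_j\not\subset V$. In the second kind, two distinct hyperplanes meet in a $(d-2)$-dimensional subspace containing $u$, so its intersection with $V$ also has dimension $d-3$. Thus $\mathcal D'$ is closed and thin in $V$.

Let $H'$ be the operator on $V$ given by induction for $\mathcal D'$. Let $H_\lambda$ equal $H'$ on $V$ and satisfy $H_\lambda u=\lambda u$. In the rest of the proof, $\Rightarrow$ refers to $(\mathcal D,H_\lambda)$.

*Step 2: For every unit $\nu\in V\setminus\mathcal D'$, there is a compact $Z\subset V$ with $h_Z(\nu)=0$ and $\nu\in P\,\mathrm{Hull}_{\mathcal D}(Z)$.*

Consider the half-plane $\Pi=\{a\nu+bu:a\ge0,\ b\in\mathbb R\}$. None of $\nu,u,-u$ is in $\mathcal D$. Two distinct members of $\mathcal D\cap\Pi$, lying in $\Lambda_j$ and $\Lambda_l$, would span the plane of $u$ and $\nu$. The choice of $u$ would force $\Lambda_j+\Lambda_l=\mathbb R^d$, and then $\nu\in\mathcal D'$.

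So $\mathcal D\cap\Pi$ has at most one member, and that member has $b\neq0$. We can therefore choose $y=\nu+su$ such that $\langle\mu,y\rangle<0$ for $\mu\in\mathcal D\cap\Pi$.

The support function of the half-ball $Z_1=\{x\in B_V:\langle\nu,x\rangle\le0\}$ is continuous and nonnegative, and it vanishes exactly on $\Pi$. It is thus bounded away from zero on the compact set $\{\mu\in\mathcal D:\langle\mu,y\rangle\ge0\}$. Hence $y\in\mathrm{Hull}_{\mathcal D}(\rho Z_1)$ for large $\rho$. Take $Z=\rho Z_1$ and note that $Py=\nu$.

*Step 3: If $X\to Y$ is a move of $(\mathcal D',H')$ in $V$ and $\delta>0$, there is $\delta'>0$ such that $X+\delta B_V\Rightarrow Y+\delta'B_V$ for all large $\lambda$.*

For a flow move, this holds because the two flows agree on $V$ and are invertible. For a hull move, let $U_0$ be the interior in $V$ of $\mathrm{Conv}(X+\delta B_V)$, and let

$$U_{m+1}=\bigcup_{Z\subset U_m\text{ compact}}P\,\mathrm{Hull}_{\mathcal D}(Z).$$

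These sets are increasing, convex, and open in $V$. By Step 2, their union satisfies the hypothesis of Lemma 3 with $\mathcal D_0=\mathcal D'$. So some $U_m$ contains $Y+\delta'B_V$ for some $\delta'>0$. It remains to show that, for every compact $K\subset U_m$, we have $X+\delta B_V\Rightarrow K$ for all large $\lambda$.

For $m=0$, this is a single hull move. Assume it for $m$, and let $K+\eta B_V\subset U_{m+1}$ with $\eta>0$. Each point of $K+\eta B_V$ is the projection of a point in the hull of a compact subset of $U_m$. Small translations within $V$ do the same for all nearby points. By compactness, there are compact sets $Z\subset U_m$ and $C\subset\mathrm{Hull}_{\mathcal D}(Z)$ with $PC\supset K+\eta B_V$.

Let $C_\lambda=\exp(-\lambda^{-1/2}H_\lambda)C$. The matrix tends to $P$ as $\lambda\to\infty$. Hence, uniformly in $\mu\in\mathcal D$,

$$h_{C_\lambda}(\mu)\longrightarrow h_{PC}(\mu)\ge h_K(\mu)+\eta\kappa .$$

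For large $\lambda$, we get $K\subset\mathrm{Hull}_{\mathcal D}(C_\lambda)$. Thus $X+\delta B_V\Rightarrow Z\to C\to C_\lambda\to K$, as required.

*Step 4: Conclusion.* Moves with a linear flow commute with positive scalings, and passing to a compact subset is a hull move. By induction, $(\mathcal D',H')$ therefore has a chain from $\frac12B_V$ to $\frac4\kappa B_V$. Apply Step 3 to its moves in turn, starting with $\delta=\frac12$. For large $\lambda$, this gives

$$B\to B_V\Rightarrow\tfrac4\kappa B_V\to4B,$$

where the last hull move follows from the definition of $\kappa$. □

*Theorem 4:* If a rule satisfies Assumption 2 and its set $\mathcal D$ is thin, there are a strongly convex quadratic loss and $\bar\alpha>0$ such that $\limsup_iE_i(R)=\infty$ for every $R>0$ and every stepsize sequence that satisfies Assumption 1 and is eventually at most $\bar\alpha$.

*Proof:* Take $F(x)=\frac12\langle x,Hx\rangle$ with $H$ from Lemma 5. Apply Lemma 4 to $B\Rightarrow4B$ with $U=2B$. The maps $T_i$ are linear, so (6) is invariant under scaling. Once the stepsizes are at most $\bar\alpha$, the inclusion $rB\subset\mathcal R_i$ therefore implies $2rB\subset\mathcal R_j$ for some $j>i$, for every $r>0$. Each $\mathcal R_i$ contains a neighborhood of the origin, so this doubling can be started and repeated indefinitely. □

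This covers all sufficiently small constant stepsizes and the diminishing stepsizes of order $1/i$ used in [1].

*Corollary 1:* If $d\ge3$ and $f(n)\ge1$ for some $n$, the conclusion of Theorem 4 holds for CM and for every symmetric coordinate-wise trimmed mean.

*Proof:* Let a unit vector $\nu$ have two nonzero coordinates, say $\nu_1$ and $\nu_2$, and let $e_j$ denote the coordinate vectors. Place normal inputs at $m(e_1/\nu_1-e_2/\nu_2)$ for $m=1,\dots,n-1$, and one Byzantine input at $ne_1/\nu_1$. The normal inputs are orthogonal to $\nu$, while the output $y$ has $\langle\nu,y\rangle=\frac{n+1}2-\frac{n-1}2=1$. So $\mathcal D$ lies on the coordinate axes, and is thin. □

### D. General Losses

By Lemma 2, it remains to treat rules whose safe directions resemble those of the split rule. We defeat them with a loss that turns trajectories around a nearly flat valley. This requires three dimensions.

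*Theorem 5:* Let $d\ge3$. If a rule satisfies Assumption 2 and $\mathcal D$ lies in the union of a linear hyperplane and a complementary line, there are a loss and nonincreasing stepsizes $\alpha_i\to0$ satisfying Assumption 1 for which $\limsup_iE_i(1)=\infty$.

*Proof:* Write $\mathcal D\subset\zeta^\perp\cup\mathbb Rz$, with $\|\zeta\|=1$ and $\langle z,\zeta\rangle=1$. Define

$$x\diamond x'=x+\langle z,x'-x\rangle\zeta .$$

This point agrees with $x$ in every direction of $\zeta^\perp$ and with $x'$ in the direction $z$. Hence it lies in $\mathrm{Hull}_{\mathcal D}(\{x,x'\})$. Choose a unit vector $g$ orthogonal to both $\zeta$ and $z$. Then

$$(ag+b\zeta)\diamond(a'g+b'\zeta)=ag+b'\zeta.\tag{7}$$

*Step 1: A half turn.* In polar coordinates $(r,\omega)$ on $\mathbb R^2$, let

$$G=\tfrac12r^2\big(1+\eta\psi(\omega)\big),\qquad\psi(\omega)=\cos\omega-\tfrac14\sin2\omega .$$

The function $r^2\psi(\omega)$ is continuously differentiable and has a bounded Hessian off the origin, so its gradient is Lipschitz. Fix $\eta>0$ so small that $G$ is $\frac12$-strongly convex. The gradient flow of $G$ is

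$$\dot r=-r\big(1+\eta\psi(\omega)\big),\qquad\dot\omega=-\tfrac12\eta\psi'(\omega).$$

On $[0,\pi]$ we have $\psi'(\omega)=\sin^2\omega-\sin\omega-\frac12\le-\frac12$. So there are $t_0,\sigma>0$ such that the flow at time $t_0$ sends the Cartesian point $(a,0)$ to $(-\sigma a,0)$, for all $a\ge0$.

*Step 2: The loss.* Fix $0<s<\sqrt\sigma$. Complete

$$b_1=\frac{g-s\zeta}{\sqrt{1+s^2}},\qquad b_2=\frac{sg+\zeta}{\sqrt{1+s^2}}$$

to an orthonormal basis, and write $x_j=\langle b_j,x\rangle$. Define

$$F_\varepsilon(x)=\tfrac\varepsilon2x_1^2+G(x_2,x_3)+\tfrac12\sum_{j>3}x_j^2 .$$

For $\varepsilon>0$, this loss satisfies Assumption 1. Its flow $\Phi_t$ multiplies $x_1$ by $\exp(-\varepsilon t)$, and multiplies the norm of the remaining component by at most $\exp(-t/2)$. Let

$$Q_\varepsilon(x)=\Phi_{t_0}(x)\diamond\Phi_{t_0}(x\diamond0).$$

This map is positively homogeneous in $x$ and jointly continuous in $x$ and $\varepsilon\ge0$.

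*Step 3: Growth along the valley.* First let $\varepsilon=0$ and $p=g-s\zeta$. The flow fixes $p$, and $p\diamond0=g=(b_1+sb_2)/\sqrt{1+s^2}$. By Step 1, $\Phi_{t_0}(g)=(b_1-\sigma sb_2)/\sqrt{1+s^2}$. By (7),

$$Q_0(p)=g-\frac{s(1+\sigma)}{1+s^2}\,\zeta,\qquad\langle p,Q_0(p)\rangle=1+s^2\,\frac{1+\sigma}{1+s^2}>\|p\|^2 .$$

Thus $\langle b_1,Q_0(b_1)\rangle>1$. By continuity, there are $\gamma>1$ and $\delta,M>0$ such that

$$\langle b_1,Q_\varepsilon(b_1+w)\rangle\ge\gamma^2,\qquad\|Q_\varepsilon(b_1+w)\|\le M$$

whenever $0\le\varepsilon\le\delta$, $w\perp b_1$, and $\|w\|\le\delta$.

Choose $t_1>0$ with $M\exp(-t_1/2)\le\delta$, and then fix $\varepsilon\in(0,\delta]$ with $\exp(\varepsilon t_1)\le\gamma$. The map $\Phi_{t_1}\circ Q_\varepsilon$ sends the cone $\{\rho(b_1+w):\rho>0,\ w\perp b_1,\ \|w\|\le\delta\}$ into itself. It multiplies the first coordinate by at least $\gamma$. Its iterates $y_m$, starting from $y_0=b_1/2$, therefore satisfy $\|y_m\|\to\infty$. Each iterate is obtained by four moves:

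$$\{0,y_m\}\to\{0,y_m,y_m\diamond0\}\to\Phi_{t_0}(\{0,y_m,y_m\diamond0\})\to\{0,Q_\varepsilon(y_m)\}\to\{0,y_{m+1}\}.$$

*Step 4: Stepsizes.* The set $\mathcal R_0=B$ is a neighborhood of $\{0,y_0\}$. Suppose $\mathcal R_{i_m}$ is a neighborhood of $\{0,y_m\}$. Continue with a constant stepsize smaller than $1/L$, $1/(m+1)$, all earlier stepsizes, and the bound from Lemma 4 for the chain above. At some $i_{m+1}>i_m$, the set $\mathcal R_{i_{m+1}}$ is a neighborhood of $\{0,y_{m+1}\}$, and the stepsizes of this stage sum to at least $t_0$. The resulting sequence has the stated properties, and $E_{i_m}(1)\ge\|y_m\|\to\infty$. □

*Proof of Theorem 1:* Sufficiency in the three parts follows from Theorem 2, Theorem 3, and (3), respectively. Necessity in parts 1) and 2) follows from the first part of Lemma 2 and Theorem 4. Necessity in part 3) follows from the second part of Lemma 2 and Theorems 4 and 5. □

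## VI. Evaluation on a Fixed Network

We compare three rules analytically on a fixed, connected graph in dimension three. Let $F(\theta)=\frac12\theta^\top H\theta$ with $H=I+2\mathbf 1\mathbf 1^\top$, so that $c=1$ and $L=7$. Let

$$v_1=(1,-1,-1),\qquad v_2=(-1,1,-1),\qquad v_3=(-1,-1,1).$$

There are six groups of three normal robots, labeled $\pm v_j$. Each group is a clique, and groups $v_j$ and $-v_l$ are completely joined for $j\ne l$. Four Byzantine robots are adjacent to everyone. Each normal robot thus has $n=13$ neighbors, of which four are Byzantine.

1) *Centerpoint:* In $\mathbb R^3$, its guarantee covers only three Byzantine neighbors out of thirteen.

2) *CM:* Suppose each group is at $\rho$ times its label. A gradient step sends $v_1$ to $(1+\alpha,-1+3\alpha,-1+3\alpha)$, and acts symmetrically on the other labels. Let the Byzantine robots send $(1+\alpha)\rho v$ to the group labeled $v$. In each coordinate, three normal neighbors report the same number as the four Byzantine ones. For $v=v_1$, these are the groups $v_1$, $-v_2$, and $-v_3$, respectively. Seven of thirteen inputs determine the median, so every normal state is multiplied by $1+\alpha$. The error grows as $\prod_i(1+\alpha_i)$.

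3) *Split rule:* Since $4<13/3$, Theorem 2 applies. Under every attack, the error is at most $\sqrt3\,R\prod_i(1-\alpha_i)$.

## VII. Conclusion

For equivariant memoryless rules and exact gradients of a common loss, we determined the Byzantine tolerance compatible with convergence that is uniform over networks. The hull condition is stronger than necessary in the plane and for quadratic losses. For general smooth, strongly convex losses in three or more dimensions, the tolerance of the centerpoint cannot be improved.

The impossibility results have several limits. The networks switch, include neighborhoods of sizes one and two, and grow with the horizon. The condition number of the bad loss depends on the rule, as do the stepsizes in Theorem 5. We have not determined the thresholds for fixed graphs, for a bounded condition number, or for rules with memory or a built-in length scale.

## Appendix: Proofs of Lemmas 3 and 4

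*Proof of Lemma 3:* We may assume $\Omega\neq V$. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [18, Th. 18.8]. Let $q$ be such a point of $\overline\Omega$, with outer unit normal $\nu$.

As $r\downarrow0$, the open sets $(\Omega-q)/r$ increase to the open half-space $\{x:\langle\nu,x\rangle<0\}$. Suppose $\nu\notin\mathcal D_0$, and take $Z$ and $y$ from the hypothesis. The compact set $Z-y$ lies in that half-space, so $q+r(Z-y)\subset\Omega$ for small $r$. The hypothesis gives $q\in\Omega$, which is impossible since $\Omega$ is open. Thus all these normals belong to $\mathcal D_0$.

Choose $\delta>0$ with $X+\delta B_V\subset\Omega$. If $p\in\mathrm{Hull}_{\mathcal D_0}(X)$, then $p+\delta B_V$ lies in each of the supporting half-spaces above. So $p$ is in the interior of $\overline\Omega$, which is $\Omega$. □

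*Proof of Lemma 4:* It suffices to treat one move, with $U$ open.

*Flow move.* Choose $\delta>0$ with $X+2\delta B\subset U$, and let $U'=\Phi_t(X+\delta B)$. This is a compact neighborhood of $Y$. Let $j$ be the first index with $\alpha_{i+1}+\dots+\alpha_j\ge t$. Each $T_l^{-1}$ is an implicit Euler step for the Lipschitz equation $\dot x=\nabla F(x)$. As $\bar\alpha\to0$, the composition $T_{i+1}^{-1}\circ\dots\circ T_j^{-1}$ therefore tends to $\Phi_{-t}$, uniformly on $U'$ and over the choice of stepsizes. For small $\bar\alpha$, it maps $U'$ into $U$. Since $\mathrm{Out}(S)\supset S$, we get $U'\subset\mathcal R_j$.

*Hull move.* Let $U_0=U$ and $U_{m+1}=\mathrm{Out}(U_m)$. These sets increase, and they are open by translation equivariance. Each output uses finitely many inputs, so their union $\Omega$ satisfies $\mathrm{Out}(\Omega)=\Omega$. It is open and closed under midpoints, hence convex. By Definition 3 and equivariance, Lemma 3 applies with $\mathcal D_0=\mathcal D$. So some $U_m$ with $m\ge1$ contains a compact neighborhood $U'$ of $Y$.

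It remains to show that, for every compact $K\subset U_m$ and sufficiently small $\bar\alpha$, the inclusion $U\subset\mathcal R_i$ implies $K\subset\mathcal R_{i+m}$. This is clear for $m=0$. Assume it for $m$, and let $K\subset U_{m+1}$ be compact.

Each $y\in K$ lies in $\mathrm{Out}(Z)$ for some finite $Z\subset U_m$. For small $\delta$, we have $Z+\delta B\subset U_m$ and $y+\delta B\subset\mathrm{Out}(Z+\delta B)$. By compactness, $K\subset\mathrm{Out}(K_1)$ for some compact $K_1\subset U_m$.

Let $K_2\subset U_m$ be a compact neighborhood of $K_1$. As the stepsize tends to zero, the inverse gradient step tends to the identity uniformly on $K_1$. So $K_1\subset T_{i+m+1}(K_2)$ for small $\bar\alpha$. By induction, $K_2\subset\mathcal R_{i+m}$, and (6) gives $K\subset\mathcal R_{i+m+1}$. □
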